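\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cP}{\mathcal P}
\newcommand{\xs}{x_\star}
\newcommand{\vs}{v_\star}
\newcommand{\Y}{\mathbf Y}
\newcommand{\y}{\mathbf y}
\newcommand{\jz}{\langle z\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Law}{Law}

\begin{document}
\title{Resampling can prevent consensus: a phase transition in
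consensus-based stochastic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider consensus-based optimization of an expected cost when a new sample
of size $M$ is drawn at every iteration, and ask whether the particles still
reach a consensus. At the mean-field level the answer depends on the ratio
between the weight parameter $\alpha$ and $M$. For small ratio and moderate
noise, the swarm collapses near the global minimizer. For large ratio it never
collapses, and converges exponentially fast to a Student distribution of width
$M^{-1/2}$. For costs that are smooth near the minimizer, the centre of this
distribution is within $O(1/M)$ of it, the square of the error made with a fixed
sample. We also determine the critical ratio at which equilibria of this width
appear. No convexity is assumed.
\end{abstract}

\section{Introduction}

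Decisions must often be taken before the data that determine their cost are
known. A basic model for this situation is the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\{f(x):=\EE[F(x,\Y)]\},
\end{equation}
where $\Y$ is a random vector, $F$ is measurable, and $F(x,\Y)$ is integrable
for every $x$. The cost may be non-convex and non-smooth. We denote its global
minimizer by $\xs$.

Consensus-Based Optimization (CBO) \cite{PTTM} is a derivative-free method for
such costs. It moves $N$ particles towards their average with weights
$e^{-\alpha f}$, the consensus point, and perturbs each of them by a noise
proportional to its distance from that point. The noise is meant to switch
itself off. Accordingly, the convergence theory \cite{CCTT,FKR} shows that the
mean-field limit of the swarm \cite{HQ,GHV} concentrates near a Dirac measure.

Bonandin and Herty \cite{BH} apply CBO to \eqref{eq:problem} through the Sample
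Average Approximation (SAA) $\hat f_M$ of $f$, built from one fixed sample of
size $M$. They prove consistency and observe numerically an error of order
$M^{-1/2}$. Their candidate minimizer is an average over one hundred complete
runs with independent samples, and they count this outer loop among the
drawbacks of the approach. They close by proposing a variable-sample strategy
\cite{HdM}, in which the sample is redrawn at each iteration. With that
strategy, every iteration directs the swarm to the minimizer of a different
function. This raises the question studied here: \emph{do the particles still
agree, and if they do not, what does the swarm compute?}

The model itself is not new. Mini-batches of data are used in \cite{CJLZ}, where
the analysis concerns the full sample. In \cite{BHkin}, variable samples are
described by a Boltzmann-type equation, convergence is proven under constraints
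on the parameters, and a scaling limit links the method to CBO. Bellavia and
Malaspina \cite{BM} prove almost sure consensus for an anisotropic scheme with
noisy evaluations. In our notation they require
$8\sigma(\log(\sqrt2N))^{1/2}<\lambda\sqrt{\Delta t}$, which excludes large
swarms and small time steps. Convergence to equilibria other than Dirac measures
is known for modified dynamics with a non-vanishing noise \cite{HKS,BDP,FHKM}.
In \cite{BDP,FHKM} this noise has a prescribed constant intensity, so that the
solution is an explicit Gaussian convolution.

We show that resampling alone can destroy consensus, and that this is useful. The
fluctuations of the consensus point act as an additional diffusion, whose
intensity depends on the state of the swarm and vanishes at every Dirac measure.
Whether it sustains itself depends on
\[
\theta:=\alpha/M .
\]
\begin{enumerate}
\item If $\theta$ and the noise parameter satisfy an explicit smallness
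condition, the swarm collapses near $\xs$ (Theorem \ref{th:small}).
\item If $\theta\ge\theta_+$, then in the whole usual range $2\lambda>d\sigma^2$
the swarm converges to a Student distribution, at an exponential rate independent
of $\alpha$ and $M$. Its variance approximates a known multiple of the variance
of the SAA minimizer (Theorem \ref{th:large}).
\item In the latter regime, and for $F$ smooth near $\xs$, the barycentre is
within $O(1/M)$ of $\xs$ after a time $O(\log M)$, and it stays there (Theorem
\ref{th:bias}). One run thus does the work of the outer loop of \cite{BH}.
\item Equilibria on the scale $M^{-1/2}$ exist above a critical ratio $\theta_c$,
given by a finite-dimensional formula, and do not exist below it (Theorem
\ref{th:critical}).
\end{enumerate}
To our knowledge, neither the transition nor the second regime has been described
before. The main difficulty is to exclude a collapse while the swarm shrinks from
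width $1$ to width $M^{-1/2}$. This takes a time of order $\log M$, over which
the usual lower bounds on the mass near $\xs$ lose powers of $M$. We replace them
by a bound that is uniform in time and in $M$ (Lemma \ref{lem:spread}).

\begin{figure}[ht]
\[
\boxed{\text{CBO with resampling}}
\xrightarrow[\Delta t\to0]{N\to\infty}
\boxed{\text{equation \eqref{eq:mf}}}
\xrightarrow{t\to\infty}
\begin{cases}
\text{Dirac measure}, & \alpha\le\theta_-M,\\
\text{Student distribution}, & \alpha\ge\theta_+M.
\end{cases}
\]
\caption{The limits proven in Proposition \ref{prop:mf} and Theorems
\ref{th:small} and \ref{th:large}.}
\end{figure}

Section \ref{sec:model} introduces the algorithm, its mean-field equation and the
steady states. Sections \ref{sec:small} and \ref{sec:large} treat small and large
$\alpha/M$, and Section \ref{sec:critical} treats the critical ratio. Section
\ref{sec:end} summarizes the results and their limitations.

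\section{The variable-sample approach}\label{sec:model}

Let $\Y^{(1)},\dots,\Y^{(M)}$ be independent copies of $\Y$. For
$\mu\in\cP_2(\R^d)$ define the random objects
\[
\hat f_M(x)=\frac1M\sum_{j=1}^MF(x,\Y^{(j)}),\qquad
\hat\mu(dx)=\frac{e^{-\alpha\hat f_M(x)}\mu(dx)}{\int e^{-\alpha\hat f_M}d\mu},
\qquad m[\mu]=\int x\,\hat\mu(dx).
\]
We consider the isotropic scheme
\begin{equation}\label{eq:scheme}
X^i_{n+1}=X^i_n-\lambda\Delta t\,(X^i_n-m_n)
+\sigma\sqrt{\Delta t}\,|X^i_n-m_n|\,Z^i_n,\qquad i=1,\dots,N.
\end{equation}
The $X_0^i$ are i.i.d.\ with law $\mu_0$, and the $Z^i_n$ are independent standard
Gaussian vectors. The consensus point $m_n=m[\frac1N\sum_i\delta_{X^i_n}]$ is
computed from a new independent sample at each step, shared by all particles.

\begin{assumption}\label{ass:F}
\begin{enumerate}
\item There are $\kappa,L,J>0$ such that, for all $x,x'$,
\[
\tfrac\kappa2|x-\xs|^2\le f(x)-f(\xs)\le\tfrac L2|x-\xs|^2,\qquad
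|f(x)-f(x')|\le J(1+|x|+|x'|)|x-x'|.
\]
Moreover, $f$ is $C^2$ near $\xs$. We set $H=\nabla^2f(\xs)$.
\item The function $\xi(\cdot,\y):=F(\cdot,\y)-f$ is $\ell$-Lipschitz for every
$\y$.
\item Almost surely $F(\cdot,\Y)$ is differentiable at $\xs$, and the covariance
matrix $\Sigma$ of $\nabla F(\xs,\Y)$ is not zero. We set
$\vs=\tr(H^{-1}\Sigma H^{-1})>0$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:data}
We have $\sigma>0$ and $\gamma:=2\lambda-d\sigma^2>0$. The law $\mu_0$ has a
bounded, compactly supported density, which is bounded away from zero near $\xs$.
\end{assumption}

Both assumptions are in force throughout. An example is the Rastrigin function
shifted by a vector $\Y$ uniform on $[-1/4,1/4]^d$. The matrix
$H^{-1}\Sigma H^{-1}/M$ is the classical asymptotic covariance of the SAA
minimizer \cite{SDR}.

In all proofs we take $\xs=0$ and $f(0)=0$. We write $B_r(z)$ for closed balls,
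$B_r=B_r(0)$, $\jz=(1+|z|^2)^{1/2}$, and $\Var$ for the trace of the covariance.
Measures are identified with their densities. Unless stated otherwise, constants
$c,C>0$ depend on the data of the assumptions but not on $\alpha$, $M$ or time.

\subsection{The mean-field equation for $N\to\infty$ and $\Delta t\to0$}

The mean and the variance of the consensus point with respect to the sample are
\[
b[\mu]=\EE\,m[\mu],\qquad v[\mu]=\EE|m[\mu]-b[\mu]|^2 .
\]
Since $\EE|x-m[\mu]|^2=|x-b[\mu]|^2+v[\mu]$, averaging \eqref{eq:scheme} leads to
\begin{equation}\label{eq:mf}
\partial_th_t=\lambda\nabla\cdot\big((x-b[h_t])h_t\big)
+\frac{\sigma^2}2\Delta\big((|x-b[h_t]|^2+v[h_t])h_t\big),\qquad h_0=\mu_0 .
\end{equation}
Equivalently, $\partial_th_t=\cL^*_{b[h_t],v[h_t]}h_t$, where
$\cL_{b,v}=-\lambda(x-b)\cdot\nabla+\frac{\sigma^2}2(|x-b|^2+v)\Delta$. We will
often use
\begin{equation}\label{eq:drift}
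\cL_{b,v}|x|^2=-\gamma|x|^2+2(\lambda-d\sigma^2)\,x\cdot b+d\sigma^2(|b|^2+v)
\le-\tfrac\gamma2|x|^2+C(|b|^2+v).
\end{equation}
The next two statements adapt standard arguments \cite{CCTT,HQ}. In this
subsection $\alpha$ and $M$ are fixed, and constants may depend on them and on the
time horizon.

\begin{lemma}\label{lem:basic}
If $\mu,\mu'$ have second moments at most $R$, then for every sample
\[
|m[\mu]|^2\le C\Big(1+\int|x|^2d\mu\Big),\quad
|m[\mu]-m[\mu']|\le C_RW_2(\mu,\mu'),\quad
\Big|m[\mu]-\int x\,d\mu\Big|\le C_R\Var\mu .
\]
\end{lemma}

\begin{proof}
The function $u=\hat f_M-\hat f_M(0)$ satisfies
$\frac\kappa4|x|^2-C\le u\le L|x|^2+C$. It is negatively correlated with
$w=e^{-\alpha u}$ under $\mu$, so $\int u\,d\hat\mu\le\int u\,d\mu$. This gives
the first bound. The functions $w$ and $xw$ are bounded and Lipschitz uniformly in
the sample, and $\int w\,d\mu\ge c_R$ by Jensen's inequality. This gives the
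second bound. The third follows from
$m[\mu]-\bar x=\int(x-\bar x)(w(x)-w(\bar x))d\mu\big/\int w\,d\mu$, where
$\bar x=\int x\,d\mu$.
\end{proof}

\begin{proposition}\label{prop:mf}
Equation \eqref{eq:mf} has a unique weak solution $h\in C([0,\infty),\cP_2)$. Let
$\mu^N_t$ be the empirical measure of \eqref{eq:scheme}, with the paths
interpolated linearly between the times $t_n=n\Delta t$. For every $T$,
$\sup_{t\le T}W_2(\mu^N_t,h_t)\to0$ in probability as $N\to\infty$ and
$\Delta t\to0$, at any relative speed.
\end{proposition}

\begin{proof}
The associated McKean--Vlasov equation has coefficients $-\lambda(x-b[\mu])$ and
$\sigma(\EE|x-m[\mu]|^2)^{1/2}$. By Lemma \ref{lem:basic} they are Lipschitz in
$x$, Lipschitz in $\mu$ on bounded subsets of $\cP_2$, and of linear growth. Hence
it has a unique global solution. By the superposition principle \cite{Tr}, a
continuous probability-valued solution of a Fokker--Planck equation with
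integrable coefficients is the flow of marginals of a solution to the martingale
problem. This proves the first claim.

Lemma \ref{lem:basic} and exchangeability give
$\EE|m_n|^4\le C(1+\EE|X^1_n|^4)$. The Burkholder and Gronwall inequalities then
yield $\EE\sup_{t\le T}|X^1(t)|^4\le C$ and $\EE|X^1(t)-X^1(s)|^4\le C|t-s|^2$.
So the empirical measures on path space are tight \cite[Proposition I.2.2]{Sz},
and by the fourth moment bound $\mu^N$ is tight in $C([0,T],\cP_2)$.

For $\phi\in C_c^\infty$, Taylor's formula gives
\[
\int\phi\,d(\mu^N_{t_{n+1}}-\mu^N_{t_n})
=\Delta t\int\cL_{m_n,0}\phi\,d\mu^N_{t_n}+\epsilon_n+r_n,\qquad
\EE|r_n|\le C\Delta t^{3/2}.
\]
Here $\epsilon_n$ is an average of $N$ terms that are independent and centred
given the past and the current sample, so $\EE\epsilon_n^2\le C\Delta t/N$. Given
the past, the expectation of $\cL_{m_n,0}$ is
$\cL_{b[\mu^N_{t_n}],v[\mu^N_{t_n}]}$. Replacing the former by the latter adds a
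martingale increment of variance $O(\Delta t^2)$. Thus $\mu^N$ satisfies the weak
form of \eqref{eq:mf}, with a Riemann sum in time, up to an error
$O(N^{-1/2}+\Delta t^{1/2})$ in $L^1(\PP)$. The map
$\mu\mapsto\int\cL_{b[\mu],v[\mu]}\phi\,d\mu$ is continuous on $\cP_2$, so every
limit point equals $h$.
\end{proof}

\subsection{An affine representation and the steady states}

Let $(b_t,v_t)$ be a continuous deterministic curve with $v_t\ge0$. Let $\Xi$ be a
$d\times d$ matrix and $\beta$ a vector whose entries are all independent Brownian
motions. The equation
\begin{equation}\label{eq:affine}
dX_t=(-\lambda\,dt+\sigma\,d\Xi_t)(X_t-b_t)+\sigma\sqrt{v_t}\,d\beta_t
\end{equation}
has generator $\cL_{b_t,v_t}$. Unlike the usual form of isotropic CBO, it is
affine in $X$. Therefore
\[
X_t=A_{s,t}X_s+\zeta_{s,t},\qquad
dA_{s,t}=(-\lambda\,dt+\sigma\,d\Xi_t)A_{s,t},\quad A_{s,s}=I,
\]
where $\zeta_{s,\cdot}$ is the solution started from $0$ at time $s$. For $v>0$ we
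introduce the Student probability density
\begin{equation}\label{eq:student}
\pi_{b,v}(x)\propto(v+|x-b|^2)^{-1-\lambda/\sigma^2}.
\end{equation}
It has mean $b$ and variance $d\sigma^2v/\gamma$.

\begin{proposition}\label{prop:steady}
The steady states of \eqref{eq:mf} in $\cP_2$ are the Dirac measures and the
densities $\pi_{b,v}$ with $b[\pi_{b,v}]=b$ and $v[\pi_{b,v}]=v$.
\end{proposition}

\begin{proof}
Since $\EE|A_{0,t}x|^2=e^{-\gamma t}|x|^2$, the operator $\cL_{b,v}$ has at most
one invariant law in $\cP_2$. For $v=0$ this law is $\delta_b$. For $v>0$ it is
$\pi_{b,v}$, because
$\lambda(x-b)\pi_{b,v}+\frac{\sigma^2}2\nabla((v+|x-b|^2)\pi_{b,v})=0$. Finally,
$m[\delta_b]=b$ for every sample.
\end{proof}

\section{The long-time limit for small $\alpha/M$}\label{sec:small}

We first control the effect of the sample on the weighted measure. The argument is
the exponential moment method used for Gibbs posteriors in statistical learning,
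see \cite{Zh}.

\begin{lemma}\label{lem:gibbs}
For every $\mu\in\cP_2$ and $z\in\R^d$,
\[
\EE\int\Big(f(x)-\frac{\theta\ell^2}2|x-z|^2\Big)\hat\mu(dx)
\le-\frac1\alpha\log\int e^{-\alpha f}d\mu\le\int f\,d\mu .
\]
\end{lemma}

\begin{proof}
Let $q(x)=\theta\ell^2|x-z|^2/2$ and $g(x)=(f-\hat f_M)(x)-(f-\hat f_M)(z)$. The
latter is an average of $M$ independent centred variables bounded by $\ell|x-z|$,
so Hoeffding's lemma gives $\EE e^{\alpha(g-q)}\le1$. As
$\hat\mu\propto e^{\alpha(g-f)}\mu$, Jensen's inequality gives
\[
\alpha\int(f-q)\,d\hat\mu\le\log\int e^{\alpha(g-q)}d\mu
-\log\int e^{\alpha g}e^{-\alpha f}d\mu .
\]
The first logarithm has non-positive expectation. The second has expectation at
least $\log\int e^{-\alpha f}d\mu$, by Jensen's inequality and $\EE g=0$. The last
inequality of the lemma is again Jensen's.
\end{proof}

\begin{theorem}\label{th:small}
Suppose that $\theta_->0$ satisfies
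\begin{equation}\label{eq:small}
\theta_-\ell^2+\frac{d\sigma^2}{2\lambda-d\sigma^2}\,L<\kappa .
\end{equation}
For every $\varepsilon>0$ there is $\alpha_0$, independent of $M$, with the
following property. If $\alpha_0\le\alpha\le\theta_-M$, then there is
$x_\infty\in B_\varepsilon(\xs)$ such that
$W_2(h_t,\delta_{x_\infty})\le C_{\alpha,M}\,e^{-\gamma t/2}$ for all $t\ge0$.
\end{theorem}

\begin{proof}
Write $b_t=b[h_t]$, $v_t=v[h_t]$, $\bar x_t=\int x\,dh_t$, $V_t=\Var h_t$ and
$D_t=\EE|m[h_t]-\bar x_t|^2$. From \eqref{eq:mf},
\begin{equation}\label{eq:moments}
\dot{\bar x}_t=\lambda(b_t-\bar x_t),\qquad \dot V_t=-\gamma V_t+d\sigma^2D_t .
\end{equation}

\emph{Step 1: a local Lyapunov function.} Choose $\kappa'<\kappa$ and $L'>L$ with
$c_0:=\kappa'-\theta_-\ell^2>d\sigma^2L'/\gamma$. After decreasing $\varepsilon$,
we have
\[
\tfrac{\kappa'}2|x-z|^2\le f(x)-f(z)-\nabla f(z)\cdot(x-z)\le\tfrac{L'}2|x-z|^2
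\qquad(z\in B_\varepsilon,\ x\in\R^d).
\]
Indeed, for $x$ in a small fixed ball this follows from Taylor's formula and
$\kappa I\le H\le LI$. Outside that ball, the middle term divided by $|x-z|^2$
converges uniformly to $f(x)/|x|^2$ as $z\to0$.

If $\bar x_t\in B_\varepsilon$, Lemma \ref{lem:gibbs} with $z=\bar x_t$ therefore
gives $\nabla f(\bar x_t)\cdot(b_t-\bar x_t)+\frac{c_0}2D_t\le\frac{L'}2V_t$. By
\eqref{eq:moments},
\begin{equation}\label{eq:lyap}
\mathcal E_t:=f(\bar x_t)+\frac{\lambda c_0}{2d\sigma^2}V_t
\quad\text{satisfies}\quad
\dot{\mathcal E}_t\le-\frac\lambda2\Big(\frac{c_0\gamma}{d\sigma^2}-L'\Big)V_t .
\end{equation}

\emph{Step 2: entering its domain.} We have $\mathcal E_t\le C\int|x|^2dh_t$. By
\eqref{eq:drift}, there are $\delta\in(0,1)$ and $T$, independent of $\alpha$ and
$M$, such that
\begin{equation}\label{eq:boot}
|b_t|^2+v_t\le\delta
\end{equation}
on $[0,T]$ implies $\mathcal E_T<\kappa\varepsilon^2/2$. Let
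$\rho^2=c_0\delta/(4L)$. Lemma \ref{lem:gibbs} with $z=0$ gives
\begin{equation}\label{eq:boot2}
|b_t|^2+v_t=\EE|m[h_t]|^2\le\frac\delta4-\frac2{c_0\alpha}\log h_t(B_\rho).
\end{equation}
As in \cite{FKR}, we bound this mass by a test function. Let $q=(\rho^2-|x|^2)_+$
and $a=|x-b_t|^2+v_t$. Then
\[
\cL_{b_t,v_t}q^3=6\lambda q^2\,x\cdot(x-b_t)+3\sigma^2aq\,(4\rho^2-(d+4)q).
\]
Where $q\le3\rho^2/(d+4)$, this is at least
$q(3\sigma^2\rho^2a-6\lambda\rho q\sqrt a)\ge-3\lambda^2q^3/\sigma^2$. Elsewhere it
is at least $-C_\rho q^3$, provided \eqref{eq:boot} holds. So
$h_t(B_\rho)\ge c(\rho,T)>0$ as long as $t\le T$ and \eqref{eq:boot} holds on
$[0,t)$. For large $\alpha_0$, the right-hand side of \eqref{eq:boot2} is then at
most $\delta/2$. By continuity, \eqref{eq:boot} holds on all of $[0,T]$.

\emph{Step 3: collapse.} Since $\frac\kappa2|\bar x_t|^2\le\mathcal E_t$,
inequality \eqref{eq:lyap} gives $|\bar x_t|<\varepsilon$ for all $t\ge T$. It also
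shows that $V$ is bounded and integrable on $[0,\infty)$. By Lemma
\ref{lem:basic}, $D_t\le C_{\alpha,M}V_t^2$. Hence
$\dot V_t\le(-\gamma+C_{\alpha,M}V_t)V_t$, which yields
$V_t\le C_{\alpha,M}e^{-\gamma t}$. Finally,
$|\dot{\bar x}_t|\le\lambda D_t^{1/2}\le C_{\alpha,M}e^{-\gamma t}$.
\end{proof}

\section{The long-time limit for large $\alpha/M$}\label{sec:large}

From now on, lemmas and proofs use the variable $z=\sqrt M(x-\xs)$, while theorems
and remarks use the original variable. Equation \eqref{eq:mf} keeps its form, with
$b-\xs$ multiplied by $\sqrt M$ and $v$ by $M$. We keep the same symbols. The
weighted measure becomes $\hat\mu\propto e^{-\theta\Psi}\mu$, and we compare $\Psi$
with a quadratic function $\Psi_0$:
\[
\Psi(z)=M\big(\hat f_M(z/\sqrt M)-\hat f_M(0)\big),\quad
\Psi_0(z)=G\cdot z+\tfrac12z\cdot Hz,\quad
G=\frac1{\sqrt M}\sum_{j=1}^M\nabla\xi(0,\Y^{(j)}).
\]
The vectors $\nabla\xi(0,\Y^{(j)})$ are bounded by $\ell$, and centred by dominated
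convergence. The minimizer $\hat z=-H^{-1}G$ of $\Psi_0$ therefore satisfies
\begin{equation}\label{eq:zhat}
\EE\hat z=0,\qquad\EE|\hat z|^2=\vs .
\end{equation}
We call a random variable \emph{tame} if each of its moments is bounded uniformly
in $M$.

\subsection{A Laplace principle on the scale $M^{-1/2}$}

The first lemma is a local quadratic expansion of the kind used for Laplace-type
estimators \cite{CH}.

\begin{lemma}\label{lem:landscape}
There is a tame $K\ge1+|\hat z|$ such that both $\Upsilon=\Psi$ and
$\Upsilon=\Psi_0$ satisfy
\begin{equation}\label{eq:envelope}
\tfrac\kappa4|z|^2-K\le\Upsilon(z)\le L|z|^2+K\qquad(z\in\R^d).
\end{equation}
For every $R$, $\sup_{B_R}|\Psi-\Psi_0|\to0$ in probability as $M\to\infty$.
\end{lemma}

\begin{proof}
Write $\Psi(z)=Mf(z/\sqrt M)+S(z)$, where
$S(z)=\sum_j[\xi(z/\sqrt M,\Y^{(j)})-\xi(0,\Y^{(j)})]$. The increment $S(z)-S(z')$
is a sum of $M$ independent centred terms bounded by $\ell|z-z'|/\sqrt M$. Its
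$L^p(\PP)$ norm is thus at most $C_p|z-z'|$. For $p>d$, Kolmogorov's criterion
applied to $r^{-1}S(r\,\cdot)$ on $B_1$ bounds a H\"older norm in $L^p(\PP)$,
uniformly in $r$ and $M$. In particular $\|\sup_{B_r}|S|\|_{L^p}\le C_pr$. Summing
over dyadic radii shows that
\begin{equation}\label{eq:tame}
\sup_z\jz^{-3/2}|S(z)|\quad\text{is tame}.
\end{equation}
Since $|G|$ is tame too, Young's inequality gives \eqref{eq:envelope}.

For fixed $z$, dominated convergence gives
\[
\EE|S(z)-G\cdot z|^2
=\EE\big|\sqrt M\big(\xi(z/\sqrt M,\Y)-\xi(0,\Y)\big)-\nabla\xi(0,\Y)\cdot z\big|^2
\to0 .
\]
The H\"older bound makes the convergence locally uniform in probability. Finally,
$Mf(z/\sqrt M)\to\frac12z\cdot Hz$ locally uniformly.
\end{proof}

Let $\cQ(\mu)=\sup_z\mu(B_1(z))$. We call a sequence of deterministic probability
measures $\mu_n$ \emph{spread} if
\[
\liminf_{n\to\infty}\ \inf_{|z|\le R}\frac{\mu_n(B_\delta(z))}{\cQ(\mu_n)}>0
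\qquad\text{for all }R>0,\ \delta\in(0,1].
\]
This allows the mass of every fixed ball to tend to zero, as it does for the
rescaled initial law.

\begin{lemma}\label{lem:laplace}
Let $p\ge1$, $\theta\ge\theta_0>0$ and $R_K^2=8(2K+L)/\kappa$. If $\Upsilon$
satisfies \eqref{eq:envelope}, the probability measure
$\nu\propto e^{-\theta\Upsilon}\mu$ satisfies
\begin{equation}\label{eq:tail}
\int_{|z|\ge R_K}\jz^pd\nu
\le C_{p,\theta_0}\,e^{-(\theta-\theta_0)L}\,\frac{\cQ(\mu)}{\mu(B_1)} .
\end{equation}
If $M_n,\theta_n\to\infty$ and $(\mu_n)$ is spread, then
$\EE\int|z-\hat z|^pd\hat\mu_n\to0$.
\end{lemma}

\begin{proof}
The normalizing constant of $\nu$ is at least $e^{-\theta(L+K)}\mu(B_1)$. For
$|z|\ge R_K$ we have $\Upsilon(z)-L-K\ge\kappa|z|^2/8\ge L$. Covering $\R^d$ by unit
balls gives $\int\jz^pe^{-\theta_0\kappa|z|^2/8}d\mu\le C_{p,\theta_0}\cQ(\mu)$, and
\eqref{eq:tail} follows.

By \eqref{eq:tail}, $\EE\int|z-\hat z|^{2p}d\hat\mu_n$ is bounded for large $n$. It
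remains to show that $\hat\mu_n(|z-\hat z|>\delta)\to0$ in probability for
$\delta\in(0,1]$. Fix $k\ge1$ and set $R=\max(R_k,k)$, $\eta=\kappa\delta^2/8$ and
$\delta'=(2\eta/L)^{1/2}\le1$. Consider the event on which $K\le k$ and
$\sup_{B_R}|\Psi-\Psi_0|\le\eta$. On this event, $\Psi\ge\min\Psi_0+3\eta$ on
$B_R\setminus B_\delta(\hat z)$, and $\Psi\le\min\Psi_0+2\eta$ on
$B_{\delta'}(\hat z)$. Hence
\[
\hat\mu_n(B_R\setminus B_\delta(\hat z))
\le e^{-\theta_n\eta}\frac{C_R\cQ(\mu_n)}{\mu_n(B_{\delta'}(\hat z))}\to0
\]
uniformly on the event, and \eqref{eq:tail} controls the complement of $B_R$. By
Lemma \ref{lem:landscape}, the probability of the event tends to one as
$n\to\infty$ and then $k\to\infty$.
\end{proof}

\subsection{Uniform estimates for the linear flow}

Let $\cK=B_1\times[\vs/2,2\vs]$. In this subsection $(b_t,v_t)$ is any continuous
curve in $\cK$, and $P_{s,t}$ is the propagator of \eqref{eq:affine} acting on
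signed measures. Constants do not depend on the curve. We use the norm
\[
\|g\|=\|g\|_\infty+\int\jz^2|g|\,dz .
\]

\begin{lemma}\label{lem:linear}
The transition density of $P_{s,s+1}$ is at most $C$ everywhere, and at least
$c_R>0$ on $B_R\times B_R$. Moreover, $\|P_{s,t}g\|\le C\|g\|$ for $t-s\le1$, and
there is $\omega>0$ such that
\[
\|P_{s,t}g\|\le Ce^{-2\omega(t-s)}\|g\|\qquad
\text{whenever }t\ge s\text{ and }\int g\,dz=0 .
\]
\end{lemma}

\begin{proof}
It\^o's formula gives
$\log\det A_{s,t}=-d(\lambda+\sigma^2/2)(t-s)+\sigma\tr(\Xi_t-\Xi_s)$. Hence
$\EE(\det A_{s,t})^{-1}=e^{d(\lambda+\sigma^2)(t-s)}$. By a change of variables,
this number bounds the norm of $P_{s,t}$ on $L^\infty$. Together with
\eqref{eq:drift}, this proves the bound for $t-s\le1$.

Let $t=s+1$. Given $\Xi$, the vector $\zeta_{s,t}$ is Gaussian with covariance
$\Gamma=\sigma^2\int_s^tv_uA_{u,t}A_{u,t}^T\,du$. The function
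$(\det\Gamma)^{-1/2}$ is convex and decreasing in $\Gamma$, so
\[
\EE(\det\Gamma)^{-1/2}\le C\int_s^t\EE(\det A_{u,t})^{-1}du\le C .
\]
This is the upper bound on the density. The variables $|A_{s,t}|$,
$|\EE[\zeta_{s,t}\mid\Xi]|$, $|\Gamma|$ and $(\det\Gamma)^{-1/2}$ have bounded
expectations. With probability at least $1/2$ they are all bounded by a constant,
and this gives the lower bound.

We now use Harris' theorem in the form \cite[Theorem 1.3]{HM}. Suppose that a
Markov kernel maps a function $V\ge0$ below $aV+C$ with $a<1$, and satisfies a
Doeblin minorization on $\{V\le R\}$ for some $R>2C/(1-a)$. Then it strictly
contracts the norm $\int(1+\epsilon V)|g|$ on measures of mass zero, and both
$\epsilon>0$ and the contraction factor depend only on the constants in these
conditions. By \eqref{eq:drift} and the lower bound above, this applies to all the
kernels $P_{s,s+1}$, with $V=|z|^2$ and the same constants. Iteration gives the
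decay of the integral part of the norm. For $t-s\ge1$, the supremum is controlled
by $\|P_{s,t}g\|_\infty\le C\|P_{s,t-1}g\|_{L^1}$.
\end{proof}

The next lemma is the key estimate. It shows that, at all times, a small ball near
the minimizer carries a fixed fraction of the largest mass of any unit ball.

\begin{lemma}\label{lem:spread}
Let $h_t=P_{0,t}h_0$, where $h_0$ is the rescaled initial law. For all $R>0$ and
$\delta\in(0,1]$ there are $c_{R,\delta}>0$ and $M_R$ such that
\[
h_t(B_\delta(z))\ge c_{R,\delta}\,\cQ(h_t)\qquad(|z|\le R,\ t\ge0,\ M\ge M_R).
\]
\end{lemma}

\begin{proof}
Fix $\rho>0$ such that the density of $\mu_0$ is bounded away from zero on
$B_\rho$. Let $U$ be uniform on $B_{\rho\sqrt M}$ and independent of
$(\Xi,\beta)$. There are points $z_1,\dots,z_n$, with $n$ independent of $M$, such
that
\begin{equation}\label{eq:compare}
c\Law(U)\le h_0\le C\sum_{j=1}^n\Law(z_j+U).
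\end{equation}
Set $\chi_t=A_{0,t}U$, $\zeta_t=\zeta_{0,t}$, $\varphi(z)=\jz^{-d-1}$ and
$q_t=\EE\varphi(\chi_t)$. We compare both sides of the claim with $q_t$.

\emph{Step 1: the upper bound.} Let $D_1,D_2$ be convex sets symmetric about the
origin. Anderson's inequality \cite{An} states that
$|D_1\cap(D_2+z)|\le|D_1\cap D_2|$. Also $|D_1\cap rD_2|\le r^d|D_1\cap D_2|$ for
$r\ge1$, because $D_1\subset rD_1$. We apply both facts conditionally on
$(\Xi,\beta)$, with $D_1=B_{\rho\sqrt M}$ and $D_2=A_{0,t}^{-1}B_1$. The first,
with \eqref{eq:compare}, gives
\begin{equation}\label{eq:upper}
\cQ(h_t)\le C\,\PP(|\chi_t|\le1)\le Cq_t .
\end{equation}
The second gives $\PP(|\chi_t|\le r)\le Cr^dq_t$. Summing over dyadic shells,
\begin{equation}\label{eq:chi}
\EE\big[\varphi(\chi_t)\mathbf 1_{\{|\chi_t|>r\}}\big]\le Cq_t/r\qquad(r\ge1).
\end{equation}

\emph{Step 2: a weighted moment bound.} We claim that
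\begin{equation}\label{eq:zeta}
\EE\big[\varphi(\chi_t)|\zeta_t|^2\big]\le Cq_t .
\end{equation}
Fix $t$ and let $u(s,z)=\EE\varphi(A_{s,t}z)$ for $s\le t$. This function is smooth.
It is radial in $z$, because the law of $A_{s,t}$ is invariant under orthogonal
conjugation. From $-(d+1)\varphi\le z\cdot\nabla\varphi\le0$ we obtain
$-(d+1)u\le z\cdot\nabla u\le0$. Therefore
\[
\nabla u(s,z)=-k(s,z)\,u(s,z)\,z/|z|^2\qquad\text{with }0\le k\le d+1 .
\]
The process $u_s=u(s,\chi_s)$ is a bounded martingale with mean $q_t$, and
$du_s=\sigma\nabla u\cdot(d\Xi_s\,\chi_s)$. With $e=\chi_s/|\chi_s|$, its
covariation with $|\zeta_s|^2$ has density
\[
2\sigma^2(\nabla u\cdot\zeta_s)\big(\chi_s\cdot(\zeta_s-b_s)\big)
=-2\sigma^2k\,u_s\,(e\cdot\zeta_s)(e\cdot\zeta_s-e\cdot b_s)
\le\frac{\sigma^2(d+1)}2\,u_s ,
\]
since $-x(x-y)\le y^2/4$ and $|b_s|\le1$. It\^o's product rule and
\eqref{eq:drift} give
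\[
\frac d{ds}\EE\big[u_s|\zeta_s|^2\big]
\le-\frac\gamma2\EE\big[u_s|\zeta_s|^2\big]+Cq_t .
\]
As $\zeta_0=0$ and $u_t=\varphi(\chi_t)$, this proves \eqref{eq:zeta}.

\emph{Step 3: the lower bound.} By \eqref{eq:chi}, \eqref{eq:zeta} and
$\varphi\le1$, there is $r$, independent of $t$ and $M$, with
$\PP(|\chi_t|\le r,\ |\zeta_t|\le r)\ge q_t/2$. By \eqref{eq:compare},
$h_t(B_{2r})\ge cq_t$. Moreover, $\cL_{0,0}\varphi\le C\varphi$ gives
$q_t\le e^{C(t-s)}q_s$ for $s\le t$. For $t\ge1$, Lemma \ref{lem:linear} now yields
\[
h_t(B_\delta(z))\ge c_R\delta^d\,h_{t-1}(B_{2r})\ge c_R'\delta^dq_t .
\]
For $t\le1$ we have $q_t\le Cq_0\le CM^{-d/2}$. With probability at least $1/2$,
the variables $|A_{0,t}|$, $|A_{0,t}^{-1}|$ and $|\zeta_t|$ are bounded by a
constant. The set $A_{0,t}^{-1}(B_\delta(z)-\zeta_t)$ then has volume at least
$c\delta^d$, and it lies in $B_{\rho\sqrt M}$ if $M\ge M_R$. So again
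$h_t(B_\delta(z))\ge c\delta^dM^{-d/2}\ge c'\delta^dq_t$. We conclude with
\eqref{eq:upper}.
\end{proof}

\subsection{Convergence to a Student distribution}

We now close the nonlinear loop. The idea that the Laplace principle makes the
dependence on the consensus point contractive is used for additive noise in
\cite{FHKM}.

\begin{theorem}\label{th:large}
Let $0<\varepsilon<\min(1,\vs/2)$. There are $\theta_+,M_0,C,\omega>0$ such that
the following holds whenever $M\ge M_0$ and $\alpha\ge\theta_+M$. For all $t\ge0$,
\begin{equation}\label{eq:trap}
\sqrt M\,|b[h_t]-\xs|+|Mv[h_t]-\vs|\le\varepsilon .
\end{equation}
Moreover, there is a steady state $\pi=\pi_{b_\infty,v_\infty}$, whose parameters
satisfy the same bound, such that
\begin{equation}\label{eq:conv}
\int(1+M|x-\xs|^2)\,|h_t-\pi|\,dx\le CMe^{-\omega t}\qquad(t\ge0).
\end{equation}
In particular, $\Var h_t\to d\sigma^2v_\infty/\gamma>0$, and no consensus is
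reached.
\end{theorem}

\begin{proof}
\emph{Step 1: the fluctuations persist.} In the rescaled variable, let
$\mathcal D(\mu)=|b[\mu]|+|v[\mu]-\vs|$. By Lemma \ref{lem:laplace} and
\eqref{eq:zhat}, $\mathcal D(\mu_n)\to0$ whenever $M_n,\theta_n\to\infty$ and
$(\mu_n)$ is spread.

Suppose that no choice of $\theta_+,M_0$ gives \eqref{eq:trap}. Then there are
$M_n,\theta_n\to\infty$, with solutions $h^n$, and first times $t_n\ge0$ at which
$\mathcal D(h^n_{t_n})\ge\varepsilon$. Either $t_n=0$, or the curve
$(b[h^n_t],v[h^n_t])$ lies in $\cK$ on $[0,t_n]$. In both cases Lemma
\ref{lem:spread} applies to $h^n_{t_n}$. This sequence is thus spread, which is a
contradiction. So \eqref{eq:trap} holds. Lemma \ref{lem:spread} now applies at all
times, and Lemma \ref{lem:laplace} gives
\begin{equation}\label{eq:L4}
\sup_{t\ge0}\EE|m[h_t]-\hat z|^4\to0\qquad\text{as }\min(M,\theta)\to\infty .
\end{equation}

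\emph{Step 2: a steady state.} Every sequence in $\{\pi_{b,v}:(b,v)\in\cK\}$ is
spread. Hence $\mathcal D(\pi_{b,v})\le\varepsilon$ on $\cK$ for large $M$ and
$\theta$. The continuous map $(b,v)\mapsto(b[\pi_{b,v}],v[\pi_{b,v}])$ then sends
$\cK$ into itself. Brouwer's theorem gives a fixed point $(b_\infty,v_\infty)$, and
Proposition \ref{prop:steady} gives the steady state $\pi$.

\emph{Step 3: the feedback is weak.} Since
$\int(z-m[h_t])e^{-\theta\Psi}h_t\,dz=0$, we have
\[
|m[\pi]-m[h_t]|
=\frac{\big|\int(z-m[h_t])e^{-\theta\Psi}(\pi-h_t)\,dz\big|}
{\int e^{-\theta\Psi}\pi\,dz}
\le\|h_t-\pi\|_\infty\int\frac{|z-m[h_t]|}{\pi(z)}\,\hat\pi(dz).
\]
The $L^2(\PP)$ norm of the last integral is at most
\[
\Big(\EE\int|z-m[h_t]|^4d\hat\pi\Big)^{1/4}
\Big(\EE\int\pi^{-4}d\hat\pi\Big)^{1/4}.
\]
The second factor is bounded by \eqref{eq:tail}, because $1/\pi$ grows
polynomially. The first tends to zero uniformly in $t$, by Lemma
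\ref{lem:laplace} and \eqref{eq:L4}. Both $|b[h_t]-b_\infty|$ and
$|v[h_t]^{1/2}-v_\infty^{1/2}|$ are at most $\|m[h_t]-m[\pi]\|_{L^2(\PP)}$. Hence
\begin{equation}\label{eq:feedback}
\delta_t:=|b[h_t]-b_\infty|+|v[h_t]-v_\infty|\le\eta\,\|h_t-\pi\|,
\end{equation}
where $\eta$ is independent of $t$ and tends to zero as $\min(M,\theta)\to\infty$.

\emph{Step 4: convergence.} Let $P_{s,t}$ be the propagator for the curve
$(b[h_t],v[h_t])$. Duhamel's formula reads
\[
h_t-\pi=P_{0,t}(h_0-\pi)+\int_0^tP_{s,t}g_s\,ds,\qquad
g_s=\big(\cL^*_{b[h_s],v[h_s]}-\cL^*_{b_\infty,v_\infty}\big)\pi .
\]
The two drifts differ by a constant and the two diffusion coefficients by an affine
function, all with coefficients $O(\delta_s)$. Since
$|\nabla^k\pi|\le C_k\jz^{-k}\pi$, we get $|g_s|\le C\delta_s\pi$ and
$\int g_s\,dz=0$. By Lemma \ref{lem:linear} and \eqref{eq:feedback}, the locally
bounded function $y_t=\|h_t-\pi\|$ satisfies
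\[
y_t\le Ce^{-2\omega t}y_0+C\eta\int_0^te^{-2\omega(t-s)}y_s\,ds .
\]
We enlarge $\theta_+$ and $M_0$ so that $C\eta\le\omega$. Gronwall's inequality
gives $y_t\le Cy_0e^{-\omega t}$. As $y_0\le CM$, this proves \eqref{eq:conv}.
\end{proof}

\subsection{The accuracy of the barycentre}

Averaging independent exact SAA minimizers is known to leave a bias of order $1/M$
\cite{ZDW}. The swarm achieves the same order, although its consensus points are
weighted means with respect to a density that it generates itself.

\begin{assumption}\label{ass:smooth}
On some ball $B_r(\xs)$, the function $f$ is $C^3$, and $F(\cdot,\y)$ has a
gradient that is Lipschitz uniformly in $\y$.
\end{assumption}

\begin{theorem}\label{th:bias}
Let Assumption \ref{ass:smooth} hold. If $\theta_+$ in Theorem \ref{th:large} is
large enough, then for all $M\ge M_0$ and $\alpha\ge\theta_+M$,
\[
|b_\infty-\xs|\le\frac CM,\qquad
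\Big|\int x\,h_t(dx)-\xs\Big|\le\frac CM
\quad\text{for all }t\ge\frac3{2\omega}\log M .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:conv}, the barycentre of $h_t$ is within $C\sqrt Me^{-\omega t}$ of
$b_\infty$. It thus suffices to show that $|b_\infty|\le CM^{-1/2}$ in the rescaled
variable.

\emph{Step 1: the remainder.} There is a tame $K'$ such that
\begin{equation}\label{eq:rem}
|\nabla(\Psi-\Psi_0)|\le M^{-1/2}K'\jz^2\ \text{ a.e.},\qquad
|\Psi-\Psi_0|\le M^{-1/2}K'\jz^3 .
\end{equation}
Indeed, for $|z|\le r\sqrt M$,
\[
\nabla(\Psi-\Psi_0)(z)=\big[\sqrt M\,\nabla f(z/\sqrt M)-Hz\big]
+M^{-1/2}\sum_j\big[\nabla\xi(z/\sqrt M,\Y^{(j)})-\nabla\xi(0,\Y^{(j)})\big].
\]
The first bracket is $O(|z|^2/\sqrt M)$. The sum satisfies \eqref{eq:tame}, by the
same proof with $\xi$ replaced by $\nabla\xi$ composed with the projection onto
$B_r$. For $|z|>r\sqrt M$, we have
$|\nabla\Psi|+|\nabla\Psi_0|\le C(\sqrt M+|z|)\le C|z|^2/\sqrt M$. The second bound
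in \eqref{eq:rem} follows by integration.

\emph{Step 2: an identity for the centre.} The function $s=\nabla\log\pi$ is
bounded. Integration by parts gives
$\int\nabla\Psi\,d\hat\pi=\theta^{-1}\int s\,d\hat\pi$. We take expectations and
use $\EE G=0$, $\EE\,m[\pi]=b_\infty$, \eqref{eq:rem} and \eqref{eq:tail}. This
yields
\begin{equation}\label{eq:ibp}
Hb_\infty=\theta^{-1}\,\EE\int s\,d\hat\pi+O(M^{-1/2}).
\end{equation}
For $a\in[0,1]$ let $\nu_a\propto e^{-\theta((1-a)\Psi_0+a\Psi)}\pi$, so that
$\nu_1=\hat\pi$. Then
\[
\Big|\frac d{da}\int s\,d\nu_a\Big|
\le2\theta\|s\|_\infty\int|\Psi-\Psi_0|\,d\nu_a .
\]
Convex combinations preserve \eqref{eq:envelope}. By \eqref{eq:tail} and
\eqref{eq:rem}, the right-hand side therefore has expectation $O(\theta M^{-1/2})$.
So \eqref{eq:ibp} remains true with $\nu_0$ in place of $\hat\pi$.

\emph{Step 3: symmetry.} We have $\int s\,d\nu_0=\psi(\hat z-b_\infty)$, where
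\[
\psi=\nabla\log\big(\pi_{0,v_\infty}*\mathcal N(0,(\theta H)^{-1})\big).
\]
The function $\psi$ is odd. The bounds $|\nabla^k\pi|\le C_k\pi$ are preserved by
convolution, so the first three derivatives of $\psi$ are bounded uniformly in
$\theta$. Now $\hat z$ is a sum of $M$ independent centred vectors of size
$O(M^{-1/2})$. Following Lindeberg's method, we reverse their signs one at a time.
A reversal preserves the first two moments, so it changes the expectation of $\psi$
by $O(M^{-3/2})$. Hence
\[
2\,\EE\psi(\hat z)=\EE\psi(\hat z)-\EE\psi(-\hat z)=O(M^{-1/2}).
\]
Since $\psi$ is Lipschitz, \eqref{eq:ibp} gives
$\kappa|b_\infty|\le C|b_\infty|/\theta+CM^{-1/2}$. The claim follows for
$\theta_+\ge2C/\kappa$.
\end{proof}

\begin{remark}
The order $1/M$ cannot be improved. Take $d=1$ and $F(x,y)=f(x)-xy$, with $Y=\pm1$
equally likely. Let $f$ be smooth, with $\kappa\le f''\le L$, $f'(0)=0$ and
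$f'''(0)\ne0$. Fix $M$ and let $\alpha\to\infty$. The parameters
$(b_\infty,v_\infty)$ stay in a compact subset of $\R\times(0,\infty)$, so the
Laplace principle gives
\[
\lim_{\alpha\to\infty}b_\infty=\EE\,(f')^{-1}\Big(\frac1M\sum_jY^{(j)}\Big)
=-\frac{f'''(0)}{2f''(0)^3M}+o(1/M).
\]
\end{remark}

\begin{remark}
The customary output of CBO is the last consensus point. By \eqref{eq:trap}, its
root mean square error remains of order $M^{-1/2}$ at all times. The improvement is
obtained by returning the unweighted mean of the particles instead.
\end{remark}

\section{The critical ratio}\label{sec:critical}

For steady states on the scale $M^{-1/2}$ the transition can be located exactly,
and without condition \eqref{eq:small}. For $g\in\R^d$, let $m_{\theta,v}(g)$ be the
mean of the probability density proportional to
$e^{-\theta(g\cdot z+z\cdot Hz/2)}\pi_{0,v}(z)$. With
$G_\infty\sim\mathcal N(0,\Sigma)$, define
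\[
\Phi(\theta,v)=\frac{\EE|m_{\theta,v}(G_\infty)|^2}{v},\qquad
\theta_c=\inf\Big\{\theta>0:\ \sup_{v>0}\Phi(\theta,v)>1\Big\}.
\]
The number $\theta_c$ depends only on $H$, $\Sigma$ and $\lambda/\sigma^2$.

\begin{lemma}\label{lem:mono}
We have $|m_{\theta,v}(g)|\le|H^{-1}g|$. For each $u>0$, the function
$\theta\mapsto\theta^{-1}\Phi(\theta,u/\theta)$ is non-decreasing.
\end{lemma}

\begin{proof}
A change of variables gives
$m_{\theta,u/\theta}(g)=\theta^{-1/2}m_{1,u}(\sqrt\theta g)$. By the Gamma
integral, $\pi_{0,u}(z)=\int_0^\infty e^{-s|z|^2/2}\varrho(ds)$ for a positive
measure $\varrho$. Computing the Gaussian integrals, we find
\[
m_{\theta,u/\theta}(g)=-\int(H+sI)^{-1}g\,\varrho_\theta(ds),\qquad
\varrho_\theta(ds)\propto
\frac{e^{\theta g\cdot(H+sI)^{-1}g/2}}{\det(H+sI)^{1/2}}\,\varrho(ds).
\]
Work in an eigenbasis of $H$, with eigenvalues $H_j$. The $j$th coordinate has
modulus $|g_j|\int(H_j+s)^{-1}\varrho_\theta(ds)\le|g_j|/H_j$. The derivative of
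this integral in $\theta$ is the covariance of two non-increasing functions of $s$,
so it is non-negative. Finally,
$\theta^{-1}\Phi(\theta,u/\theta)=u^{-1}\EE|m_{\theta,u/\theta}(G_\infty)|^2$.
\end{proof}

\begin{theorem}\label{th:critical}
We have $0<\theta_c<\infty$. Let $\alpha=\theta M$ with $\theta$ fixed.
\begin{enumerate}
\item If $\theta>\theta_c$, there is a compact set
$\mathcal C\subset\R^d\times(0,\infty)$ such that, for all large $M$, equation
\eqref{eq:mf} has a steady state $\pi_{b,v}$ with
$(\sqrt M(b-\xs),Mv)\in\mathcal C$.
\item If $\theta<\theta_c$, then for every compact
$\mathcal C\subset\R^d\times(0,\infty)$ and all large $M$ there is no such steady
state.
\end{enumerate}
\end{theorem}

\begin{proof}
In the rescaled variable, the steady states in question are the zeros of
\[
\mathcal F_M(b,v)=\big(H(b[\pi_{b,v}]-b),\ v[\pi_{b,v}]-v\big).
\]
Replacing $\Psi$ by $\Psi_0$ turns $m[\pi_{b,v}]$ into $b+m_{\theta,v}(G+Hb)$. By
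Lemma \ref{lem:landscape}, the difference tends to zero in probability as
$M\to\infty$, locally uniformly in $(b,v)$. By \eqref{eq:tail}, it also does so in
$L^2(\PP)$. The central limit theorem and the bound of Lemma \ref{lem:mono} then
show that $\mathcal F_M$ converges locally uniformly to
\[
\mathcal F(b,v)=\big(H\,\EE\,m_{\theta,v}(G_\infty+Hb),\
\Var m_{\theta,v}(G_\infty+Hb)-v\big).
\]
The map $-\theta m_{\theta,v}$ is the gradient of a log-Laplace transform
$\Lambda$, which is even and strictly convex. The function
$a\mapsto\EE\Lambda(G_\infty+a)$ has the same two properties. Hence the components
of $\mathcal F$ satisfy
\begin{equation}\label{eq:inward}
b\cdot\mathcal F^{(1)}(b,v)<0\quad(b\ne0),\qquad
\mathcal F^{(2)}(0,v)=v\,(\Phi(\theta,v)-1).
\end{equation}

Let $\theta<\theta_c$. If $\Phi(\theta,v)\ge1$ for some $v$, Lemma \ref{lem:mono}
gives $\Phi(\theta',\theta v/\theta')>1$ for every $\theta'>\theta$, contrary to
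the definition of $\theta_c$. So $\mathcal F$ has no zero, and statement 2 follows.

Let $\theta>\theta_c$. By Lemma \ref{lem:mono}, $\Phi(\theta,v_1)>1$ for some
$v_1$, and $\Phi(\theta,v)\le\vs/v$ for all $v$. By \eqref{eq:inward}, for small
$\delta$ the field $\mathcal F$ points strictly inwards on each face of
$\mathcal C=B_\delta\times[v_1,2\vs]$. So does $\mathcal F_M$ for large $M$, and
Brouwer's theorem gives a zero in $\mathcal C$.

As $\theta\to\infty$, $m_{\theta,v}(g)\to-H^{-1}g$ and $\Phi(\theta,v)\to\vs/v$.
Thus $\theta_c<\infty$. For the lower bound, let $\theta_1=\kappa/(2\ell^2)$. We
apply Lemma \ref{lem:gibbs} with $\theta=\theta_1$, $z=0$ and $\mu=\pi_{0,v/M}$ in
the original variable, and let $M\to\infty$. This gives
$\Phi(\theta_1,v)\le2d\sigma^2L/(\gamma\kappa)$ for all $v$. By Lemma
\ref{lem:mono}, $\sup_v\Phi(\theta,v)\le C\theta$ for $\theta\le\theta_1$, so
$\theta_c>0$.
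\end{proof}

\section{Summary and conclusion}\label{sec:end}

Redrawing the sample leaves the cost of an iteration at $NM$ evaluations of $F$,
but it can change the long-time behaviour of CBO. When $\alpha/M$ and the noise are
small enough, the swarm still collapses. When $\alpha/M$ is large, the disagreement
between samples keeps it in a Student distribution. For locally smooth costs, the
mean of this distribution locates the minimizer to order $1/M$. Its variance,
multiplied by $(2\lambda-d\sigma^2)/(d\sigma^2)$, approximates the asymptotic mean
square error $\vs/M$ of the SAA, without any evaluation of derivatives. The gain in
accuracy comes from averaging over the many samples used along the run.

Three limitations remain. First, Theorem \ref{th:critical} is sharp for steady
states on the scale $M^{-1/2}$, but we have not determined the dynamics for
$\theta_-<\theta<\theta_+$, nor proven collapse without \eqref{eq:small}. Second,
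the long-time results concern the mean-field equation. They transfer to the scheme
through Proposition \ref{prop:mf} on bounded time intervals, without a rate in $N$
and $\Delta t$, and they do not exclude an eventual collapse of a fixed finite
swarm. Third, only isotropic noise has been treated.

\end{document}
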